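# Recursive computation of product-limit and conditional density estimators for censored data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A new observation changes the risk sets at all earlier times, so the Kaplan–Meier estimator is regarded as non-recursive. We prove that it can nevertheless be updated, to any polynomial accuracy, in worst-case time polylogarithmic in the sample size. The same holds for the Aalen–Johansen estimator with a fixed number of states, and for Cox's partial likelihood with a fixed number of bounded covariates and a bounded parameter. The data have logarithmically many digits and may be kept in memory. No probabilistic assumption is made.

We then determine the cost of updating the numerator of the recursive conditional density estimator with Kaplan–Meier weights, $d$ covariates and bandwidths $i^{-\gamma}$, $0<\gamma<1/(d+1)$. At sufficiently high polynomial accuracy, the exponent of this cost is $\min(\gamma d,1/2)$ for compactly supported $C^\infty$ kernels and $1/2$ for piecewise polynomial product kernels. The lower bounds are unconditional when memory accesses do not depend on past data. In general they rest on the online matrix–vector conjecture. In contrast, a Beran-type estimator with Gaussian kernels and a small ridge has polylogarithmic cost after a start-up phase.

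**AMS 2000 subject classifications:** 62N02, 62G07, 62L12, 68P05, 68Q17.

**Keywords and phrases:** Aalen–Johansen estimator, censored data, conditional density, Cox model, Kaplan–Meier estimator, recursive estimation, update time.

## 1. Introduction

The reason for using a recursive estimator, such as that of [18], is that an additional observation can be absorbed without returning to the whole sample. Khardani and Semmar [12] brought this idea to the conditional density of a censored response. Their estimator is weighted by the Kaplan–Meier estimator [11], and their Remark 2.1 points out that these weights are not recursive and carry a computational penalty. This raises two questions. How much time does it take to update a product-limit estimator? And how large is the penalty for the kernel estimator?

The difficulty is common to most of survival analysis. One observation can alter every factor of a product-limit estimator and every term of a partial likelihood. Direct recomputation takes order $n$ operations, and the usual response is to change the statistic. For example, [19] construct online estimators for the proportional hazards model, and [15] treat conditional hazards on data streams. For survival trees, [14] and [17] replace the log-rank statistic by an approximation that is easy to update. For pseudo-observations, [16] replace the jackknife by its infinitesimal version. Closest to our aim, [20] correct the partial likelihood itself for new events and changed risk sets. We know of no earlier sublinear worst-case bound for updating these statistics under arbitrary insertions.

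We show that the statistic need not be changed. When the numbers of states and covariates are fixed, and the inputs satisfy mild size restrictions, product-limit estimators and partial likelihoods can be maintained to within $n^{-c}$ at polylogarithmic cost per insertion or deletion. Left truncation, recurrent transitions and arbitrarily small risk sets are allowed.

For the estimator of [12] the answer is different. Its cost is polynomial for every kernel admitted there, either under a restriction on memory access or under a standard conjecture. We find the exponent for the two usual families of kernels. The penalty disappears if one uses Gaussian kernels and local weights in the manner of Beran [2]. Such weights are designed for conditionally independent censoring, the case set aside in Remark 3.1 of [12].

Several tools are borrowed. Segment trees and range trees are classical [3]. Storing polynomial approximations on a tree is the idea of the fast multipole method [9], which was given an interpolation form in [7]. Here the interactions are multiplied, as matrices, instead of being added. The main point is that these products stay bounded for slightly complex risk sets, however many events there are. We deduce this from a theorem on branching programs [5]. Our lower bounds adapt encoding arguments for non-adaptive data structures [4] and reductions from the conjecture of [10], which were applied to range updates in [13].

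Section 2 defines the estimators and Section 3 contains the main results. Section 4 gives consequences for classical procedures. The lemmas are proved in Section 5.

## 2. Presentation of estimates

### 2.1. Product-limit estimators

Fix integers $q\ge1$ and $p\ge0$. A *weight* is a positive function $w(u)$ of a parameter $u\in[-1,1]^p$. A data set consists of records of two kinds.

* An *exposure* $(J,g,w)$ says that a subject of weight $w$ is at risk in group $g\in\{1,\dots,q\}$ during the time interval $J$.
* An *event* $(t,g_t,w_t,Q_t)$ says that a subject of group $g_t$ and weight $w_t$ has an event at time $t$. Here $Q_t$ is a $q\times q$ stochastic matrix. The subject's own exposure stops just before $t$.

Event times are distinct; ties are treated in Remark 4.3. Let $R_g(t,u)$ be the total weight of the exposures of group $g$ that contain $t$. Put

$$
\pi_t(u)=\frac{w_t(u)}{w_t(u)+R_{g_t}(t,u)}. \tag{2.1}
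$$

For a time interval $J$, define

$$
P(J,u)=\prod_{t\in J}\big(I+\pi_t(u)(Q_t-I)\big),\qquad
A(J,u)=\sum_{t\in J}\pi_t(u),\qquad
\mathcal L(J,u)=\sum_{t\in J}\log\pi_t(u), \tag{2.2}
$$

where $t$ runs over the event times in increasing order.

These quantities include the classical estimators.

* With unit weights and one group, $A$ is the Nelson–Aalen estimator.
* With unit weights, let the groups be the states of a multi-state model. Let $Q_t$ send $g_t$ to the state entered at $t$ and fix the other states. Then $P$ is the Aalen–Johansen estimator [1]. The Kaplan–Meier estimator is a two-state case.
* With weights $\exp(\beta^TX)$, where $\beta$ is a multiple of $u$, $\mathcal L$ is Cox's log partial likelihood [6].

We shall also need integrals. Give each death a mark $\varphi_t\in[0,1]$ and take $q=3$. Let $Q_t$ send state 1 to state 2 with probability $\varphi_t$ and to state 3 otherwise, and let it fix states 2 and 3. Then

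$$
P([0,s],u)_{12}=\sum_{t\le s}\varphi_t\,\pi_t(u)\prod_{t'<t}(1-\pi_{t'}(u)), \tag{2.3}
$$

which is a weighted Kaplan–Meier integral. General marks are handled by rescaling and by separating positive and negative parts.

### 2.2. Conditional density estimators

We observe $(X_i,Y_i,\delta_i)$, $1\le i\le n\le N$, where $Y_i$ is the smaller of a lifetime and a censoring time, and $\delta_i=1$ if it is the lifetime. The estimator of [12] is $\hat\phi_n(t|x)=\hat g_n(x,t)/\ell_n(x)$. The denominator is an ordinary recursive density estimator and does not involve censoring. The numerator is

$$
\hat g_n(x,t)=\sum_{i=1}^n\frac{\delta_i}{n\bar G_n(Y_i-)}\,\varphi_i(x,t),\qquad
\varphi_i(x,t)=\frac1{h_i^{d+1}}K\Big(\frac{x-X_i}{h_i}\Big)L\Big(\frac{t-Y_i}{h_i}\Big). \tag{2.4}
$$

Here $\bar G_n$ is the Kaplan–Meier estimator of the censoring survival function. Taking left limits makes the term of the largest observation well defined. The coefficients in (2.4) are the jumps of the Kaplan–Meier estimator of the lifetime distribution, so (2.4) has the form (2.3).

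For the Beran-type estimator, put $w_i(x)=h_i^{-d}K((x-X_i)/h_i)$ and

$$
\pi_i(x)=\frac{\delta_iw_i(x)}{N^{-c}+\sum_{j:Y_j\ge Y_i}w_j(x)},\qquad
\check\phi_n(t|x)=\sum_{i=1}^n\frac1{h_i}L\Big(\frac{t-Y_i}{h_i}\Big)\pi_i(x)\prod_{j:Y_j<Y_i}(1-\pi_j(x)). \tag{2.5}
$$

The ridge $N^{-c}$, with $c>0$ arbitrary, guards against locally empty risk sets.

## 3. Assumptions and main results

Procedures are deterministic. They use a random-access memory, initially zero, and we count bit operations. Addresses have polylogarithmic length, so a search tree over the addresses in use simulates this memory with polylogarithmic overhead.

A procedure of cost $T$ is *oblivious* if each operation is confined to a set of at most $T$ memory bits that depends only on the argument of the operation and on the current sample size. Classical recursive estimators stored on a grid are oblivious.

The letter $C$ denotes a generic constant.

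**Assumption A1.** For an integer $b\ge2$ and a fixed $\kappa\ge1$:

(i) There are at most $2^b$ records, and times are integers in $[0,2^b)$.

(ii) The logarithm of each weight is a polynomial in $u$ of degree at most two, with coefficients bounded by $b^\kappa$.

(iii) Each numerical input has at most $b^\kappa$ binary digits.

**Assumption A2.**

(i) The $X_i$ lie in $[0,1]^d$, and the $Y_i$ are distinct points of $[0,1]$. Queries $(x,t)$ lie in $[0,1]^{d+1}$. All coordinates have $\lceil c\log_2N\rceil$ binary digits.

(ii) $h_i=i^{-\gamma}$, with $0<\gamma<1/(d+1)$.

(iii) The kernels can be evaluated to $k$ digits in time polynomial in $k$.

**Assumption A3.** The kernels $K$ and $L$ are Lipschitz, have compact support and integrate to one. We single out two cases.

(S) Both kernels are $C^\infty$.

(P) $K(x)=\prod_lK_l(x_l)$, and the $K_l$ and $L$ are continuous piecewise polynomials with rational knots and coefficients.

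Under A2, a procedure *has cost $T$* if start-up and the first $\lfloor N/4\rfloor$ insertions take at most $NT$ operations in total, and every later insertion and every query takes at most $T$. The first bandwidths are much larger than $h_N$, which is why the first insertions are averaged. Obliviousness then refers to the later insertions and the queries.

### 3.1. Product-limit estimators in polylogarithmic time

**Theorem 3.1.** *Under Assumption A1, there is an oblivious procedure that performs each of the following in at most $Cb^C$ bit operations, where $C$ depends only on $p,q,\kappa$:*

*(i) inserting or deleting a record;*

*(ii) returning $P(J,u)$, $A(J,u)$ and $\mathcal L(J,u)$ to within $2^{-b}$, for any given $J$ and $u$.*

With $b$ a multiple of $\log n$, this is accuracy $n^{-c}$ at cost $(\log n)^{O(1)}$. Irrational weights and marks may be rounded beforehand, because errors in a product of stochastic matrices only add.

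The theorem concerns time. The memory used for $n$ insertions is $n(\log n)^{O(1)}$. The exponent $C$ has not been optimized, and we make no claim about speed at practical sample sizes.

#### 3.1.1. Proof of Theorem 3.1

We use two lemmas. In the first, an *offset* $z\in[0,\infty)^q$ stands for additional weight at risk.

**Lemma 3.2.** *Under A1, there is $\theta\in[b^{-C}/C,1]$ with the following property. Take any set of events, a real point $u\in[-1,1]^p$ and an offset $z$. For each event, let $R_t$ be any sum of exposure weights, and put*

$$
\tilde\pi_t(\zeta,\zeta')=\frac{w_t(u+\zeta)}{w_t(u+\zeta)+R_t(u+\zeta)+z_{g_t}\exp(\zeta'_{g_t})}.
$$

*On the polydisc of radius $\theta$ about $0$ in $\mathbb C^{p+q}$, the functions $\tilde\pi_t$ and $\log\tilde\pi_t$ are holomorphic and stay within 1 of their values at $0$. On this polydisc, every entry of $\prod_t(I+\tilde\pi_t(Q_t-I))$ has modulus at most 2.*

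**Lemma 3.3.** *Let a matrix-valued function on a box in $\mathbb R^r$ extend holomorphically, with norm at most $H$, to the polydisc of radius $\theta$ about each point. Cut the box into boxes of side at most $\theta$. On each, interpolate at the tensor grid with $k+1$ Chebyshev nodes per axis. Then the interpolation coefficients have absolute sum at most $(k+1)^r$. If the grid values have error at most $e$, the interpolant has error at most $(k+1)^r(e+2^{1-k}H)$.*

*The tree.* Let $M_t$ be the block-diagonal matrix with blocks

$$
I+\pi_t(Q_t-I),\qquad
\begin{pmatrix}1&\pi_t\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1&\log\pi_t\\0&1\end{pmatrix}.
$$

The product $\prod_{t\in J}M_t$ contains all three quantities in (2.2).

The dyadic subintervals of $[0,2^b)$ form a binary tree of depth $b$. Every interval is the disjoint union of its maximal dyadic subintervals, of which there are at most $2b$. Attach each exposure to these nodes. Let $s_v(u)\in[0,\infty)^q$ be the total weight attached to node $v$, by group. Then $R(t,u)=\sum_{v\ni t}s_v(u)$.

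Let $M_v(u,z)$ be the product of the $M_t$, $t\in v$, computed with $R(t,u)$ replaced by

$$
z+\sum_{v':\,t\in v'\subseteq v}s_{v'}(u).
$$

This function depends only on the records stored in the subtree of $v$. If $v_0,v_1$ are the children of $v$, then

$$
M_v(u,z)=M_{v_0}\big(u,z+s_v(u)\big)\,M_{v_1}\big(u,z+s_v(u)\big). \tag{3.1}
$$

*The tables.* Choose $E$, with $\log E=b^{O(1)}$, such that every nonempty sum of weights lies in $[1/E,E]$. At depth $l$ we use offsets in

$$
Z_l=\big(\{0\}\cup[1/(2E),\,2(l+1)E]\big)^q.
$$

If $z\in Z_l$, then $z+s_v(u)\in Z_{l+1}$, also after a small relative rounding of $s_v$. By Lemma 3.2, all the products under consideration have norm at most $2^B$ on their polydiscs, for some $B=b^{O(1)}$.

Let $U$ be the grid of Lemma 3.3 in $[-1,1]^p$, with $k$ to be chosen. For each $u\in U$, a node $v$ of depth $l$ stores $s_v(u)$ and a table for $M_v(u,\cdot)-I$. For each pattern of zero coordinates in $Z_l$, the table holds values on the grid of Lemma 3.3 in the logarithms of the other coordinates. A leaf also stores its event, if it has one. Zero memory thus represents the empty data set.

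*The operations.* An insertion or deletion changes the records at no more than $2b$ nodes. Recompute the tables of these nodes and their ancestors, from the bottom up. At a leaf use the definition. Elsewhere use (3.1), evaluating the two factors by interpolation.

For a query, split $J$ into its maximal dyadic subintervals $v$. For each point of $U$, evaluate each $M_v$ at the offset given by the sum of $s_{v'}$ over the strict ancestors of $v$. Multiply these matrices in time order. Finally interpolate in $u$.

*The error.* Store $s_v(u)$ as the exact sum of its rounded terms, so that deletion is exact. Every table is then a function of the current data set, and errors do not accumulate over successive operations. By Cauchy's estimate, $M_v$ is Lipschitz in $\log z$ with constant $O(2^B/\theta)$. Hence $(kb)^{O(1)}$ working digits make the effect of rounding on each computed factor at most $2^{-k}$.

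Put $\Lambda=(k+1)^{p+q}$. Let $e_l$ be the largest error of an interpolated table at depth $l$, over $U\times Z_l$, and set $e_{b+1}=0$. As long as these errors are at most $1/2$, (3.1) and Lemma 3.3 give

$$
e_l\le\Lambda2^{B+3}(e_{l+1}+2^{-k}),\qquad\text{so that}\qquad
e_l\le(\Lambda2^{B+4})^{b+1}2^{-k}.
$$

A query multiplies at most $2b$ matrices of norm at most $2^{B+1}$ and interpolates once more. Its error is therefore at most $(2^B\Lambda)^{Cb}2^{-k}$. Taking $k$ to be a large multiple of $(bB)^2$ makes this error, and all the $e_l$, smaller than $2^{-b}$.

Each table has $b^{O(1)}$ entries, so each operation has cost $b^{O(1)}$. The nodes visited depend only on the times named in the operation, so the procedure is oblivious. ∎

### 3.2. The conditional density with local weights

**Theorem 3.4.** *Under Assumption A2, with Gaussian $K$ and $L$, there is for every $c$ an oblivious procedure of cost $(\log N)^{O(1)}$ that returns $\check\phi_n(t|x)$ to within $N^{-c}$ at any given $(x,t)$.*

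#### 3.2.1. Proof of Theorem 3.4

We say that observation $i$ has *scale* $\eta$ if $\eta$ is the power of two with $\eta/2<h_i\le\eta$. There are $O(\log N)$ scales.

**Lemma 3.5.** *Let $f$ on $\mathbb R^r$ be either $C^\infty$ with compact support or the Gaussian density. Fix $a,\varepsilon>0$. For large $N$ there is a number $D$, of order $N^\varepsilon$ in the first case and $(\log N)^{O(1)}$ in the second, with the following property.*

*For each $\eta$ there are an $\eta$-periodic set $\Gamma_\eta\subset\mathbb R$, with at most $D$ points per period, and interpolation coefficients $\lambda_\tau(y)$, $\tau\in\Gamma_\eta^r$. The coefficients are bounded by $D$ and vanish unless $|\tau-y|_\infty\le\eta$. For all $y,y_0$ and $\eta/2<h\le\eta$,*

$$
\Big|f\Big(\frac{y-y_0}h\Big)-\sum_{|\tau-y_0|_\infty\le D\eta}\lambda_\tau(y)f\Big(\frac{\tau-y_0}h\Big)\Big|\le N^{-a}.
$$

Partition $[0,1]^d$ into cubes of side $1/\lceil1/h_N\rceil$. For a given cube, retain observation $i$ only if $X_i$ is within $h_i\log N$ of it. On that cube, the omitted weights are smaller than every negative power of $N$. Because of the ridge, so is the resulting change in each $\pi_i(x)$, and hence in (2.5).

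After the cube is rescaled to $[-1,1]^d$, the logarithm of a retained weight is a quadratic polynomial with coefficients $O(\log^2N)$. The ridge is one more exposure. Thus A1 holds with $b=O(\log N)$, and Theorem 3.1 maintains integrals (2.3) at every $x$ in the cube.

It remains to deal with $t$. Apply Lemma 3.5 to $L$, with $a$ large. It suffices to obtain, for each scale $\eta$ and each $\tau\in\Gamma_\eta$, the integral with marks

$$
h_i^{-1}L\big((\tau-Y_i)/h_i\big)\,\mathbb 1\{i\text{ has scale }\eta,\ |\tau-Y_i|\le D\eta\}. \tag{3.2}
$$

Colour $\Gamma_\eta$ cyclically with $O(D^2)$ colours, so that points of the same colour have disjoint windows $[\tau-D\eta,\tau+D\eta]$. For each cube, scale and colour, keep one structure from Theorem 3.1. It contains all the observations retained for that cube, with the marks (3.2) summed over the points of that colour. The integral for a single $\tau$ is the part lying in its window, which is a difference of two values of (2.3).

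A query therefore costs $(\log N)^{O(1)}$. Observation $i$ enters $O((h_i\log N/h_N)^d)$ cubes. This number is polylogarithmic for $i>N/4$. Its sum over all $i$ is $N(\log N)^{O(1)}$, since $\gamma d<1$. Inserting the ridges at start-up fits within the same bound. ∎

### 3.3. The conditional density with Kaplan–Meier weights

We use the conjecture of [10] in its form with preprocessing, which is derived there from the original form.

**Conjecture OMv.** For no $\varepsilon>0$ can an algorithm preprocess a Boolean $m\times m$ matrix in polynomial time and then return its Boolean products with $m$ vectors, presented one at a time, in total time $O(m^{3-\varepsilon})$.

Put $\sigma=1/2$ in case (P), and $\sigma=\min(\gamma d,1/2)$ for all other kernels satisfying A3.

**Theorem 3.6.** *Assume A2 and A3, and consider procedures that return $\hat g_n(x,t)$ to within $N^{-c}$ for every sample and query.*

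*(i) In cases (S) and (P), for all $c,\varepsilon>0$, there is a procedure of cost $O(N^{\sigma+\varepsilon})$. In case (S) with $\gamma d\le1/2$, it can be taken oblivious.*

*(ii) If $c$ is large enough, every oblivious procedure has cost $\Omega(N^\sigma)$.*

*(iii) If $c$ is large enough and Conjecture OMv holds, no procedure has cost $O(N^{\sigma-\varepsilon})$ for any $\varepsilon>0$.*

*Parts (ii) and (iii) hold even if $t$ is fixed at $1/2$.*

**Remark 3.7.** If each weight were fixed on arrival, the cost in cases (S) and (P) would be $O(N^\varepsilon)$. One would accumulate grid values or polynomial coefficients, as in the methods compared in [8]. The exponent $\sigma$ is thus due to the revision of the weights. The lower bounds concern numerical reproduction of the estimator on all samples. They do not exclude cheaper estimators with the same limit law.

#### 3.3.1. Proof of Theorem 3.6

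**Lemma 3.8.** *Under A2, in cases (S) and (P), accuracy $N^{-c}$ is attained at cost $O(N^{1/2+\varepsilon})$ for every $\varepsilon>0$.*

**Lemma 3.9.** *Under A2 and A3, there is a constant $a$ such that the following holds for large $c$ and $N$. There are an integer $m\asymp N^\sigma$, times $y_1<\dots<y_{m+1}$, and probes $O_1,\dots,O_m$. Each probe is a fixed linear combination, with bounded coefficients, of $O(1)$ values $n\hat g_n(x,1/2)$.*

*From any $M\in\{0,1\}^{m\times m}$ one can construct, in time $N^{O(1)}$, a sample of size $n_0=\lfloor N/2\rfloor+m^2\le N-m-1$. It has an associated matrix $B$ with*

$$
B_{kj}=0\ \text{ if }M_{kj}=0,\qquad N^{-a}\le B_{kj}\le N^a\ \text{ if }M_{kj}=1.
$$

*After censored observations are added at the times $y_j$, $j\in V$, the probes equal $O_k=\sum_{j\le m}B_{kj}\omega_j$, where $\omega_0=1$ and*

$$
\Delta_j(V):=\omega_j-\omega_{j-1}=\mathbb 1\{j\in V\}\,\frac{\omega_{j-1}}{r_j(V)}. \tag{3.3}
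$$

*Here $r_j(V)$ is the number of observations later than $y_j$. The numbers $r_j=r_j(\emptyset)$ lie in $[N/3,N]$ and do not depend on $M$.*

*Proof of (i).* By Lemma 3.8, it remains to give an oblivious procedure of cost $O(N^{\gamma d+\varepsilon})$ in case (S). Apply Lemma 3.5 to $K(x)L(t)$, with a smaller $\varepsilon$. Colour the time grid as in the proof of Theorem 3.4. Keep one structure from Theorem 3.1 for each scale, each colour and each covariate grid point within distance 1 of $[0,1]^d$. Insert every observation in all of them, with unit weight and the corresponding mark. There are $O(h_N^{-d}D^{d+2}\log N)$ structures, which gives the bound.

*Proof of (ii).* Put $\bar B_{kj}=\sum_{j'\ge j}B_{kj'}$, so that $\bar B_{k,m+1}=0$. Summation by parts gives

$$
O_k=\bar B_{k1}+\sum_{j\le m}\bar B_{kj}\Delta_j(V). \tag{3.4}
$$

For $V=\{j\}$ this equals $\bar B_{k1}+\bar B_{kj}/r_j$. The procedure gives every probe to within $O(N^{1-c})$. Its answers for $j=1,\dots,m+1$ therefore determine $B$ to within $O(N^{2-c})$. If $c>a+2$, they determine $M$.

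These answers involve only $m+1$ possible insertions at sample size $n_0$ and $O(m)$ possible queries at sample size $n_0+1$. For an oblivious procedure of cost $T$, all these operations are confined to one set of $O(mT)$ bits, which does not depend on $M$. The contents of this set at size $n_0$ suffice to simulate any one of the insertions followed by any one of the queries. They therefore determine $M$. There are $2^{m^2}$ matrices, so $CmT\ge m^2$.

*Proof of (iii).* Given $M$, insert the sample of Lemma 3.9 and record the probes for $V=\emptyset$. This is the preprocessing, and it is polynomial in $m$.

For any $V\subset\{1,\dots,m\}$, we can insert the censored observations, read the probes, and undo the changes to memory. By (3.4), this gives $\bar B\Delta(V)$ to within $O(N^{1-c})$, in time $mT(\log N)^{O(1)}$. The vector $\Delta(V)$ can be computed from (3.3), to any polynomial accuracy, in time $m(\log N)^{O(1)}$. It satisfies

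$$
r_j\Delta_j(V)=\mathbb 1\{j\in V\}\,(1+O(m/N)). \tag{3.5}
$$

Let $v\in\{0,1\}^m$ arrive. Put $v_0=0$ and $\rho_j=v_j-v_{j-1}$, so that $Bv=\bar B\rho$. We expand $\rho$ in the vectors $\Delta(V)$.

Suppose that $\max_jr_j|\rho_j|\le\lambda$, which holds initially with $\lambda=N$. Let $V^\pm=\{j:\pm r_j\rho_j\ge\lambda/3\}$, and replace $\rho$ by

$$
\rho-\tfrac{2\lambda}3\big(\Delta(V^+)-\Delta(V^-)\big).
$$

By (3.5), the new vector satisfies the same bound with $\lambda/2$. After $O(\log N)$ steps, its entries are at most $N^{-2a-2}$, and its product with $\bar B$ is at most $N^{-a-1}$ in each coordinate.

The coefficients used have absolute sum $O(N)$. We thus obtain $Bv$ to within $O(N^{2-c}+N^{-a-1})$. Each coordinate of $Bv$ is zero or at least $N^{-a}$, according to the corresponding coordinate of the Boolean product of $M$ and $v$. For $c>a+2$, that product has been found in time $mT(\log N)^{O(1)}$. If $T=O(N^{\sigma-\varepsilon})$, this contradicts Conjecture OMv. ∎

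## 4. Consequences for classical procedures

**Corollary 4.1.** *Consider a Cox model with a fixed number $p$ of covariates, piecewise constant in time and bounded by $b$. Let $\beta\in[-\rho,\rho]^p$ with $1\le\rho\le b$, and assume A1(i) and A1(iii). After each insertion or deletion of a record, $b^{O(1)}$ operations give:*

*(i) the log partial likelihood, the score and the information at any given $\beta$, to within $2^{-b}$;*

*(ii) a point $\tilde\beta$ at which the log partial likelihood is within $2^{-b}$ of its maximum over the cube.*

*If the information is at least $2^{-b}I$ throughout the cube, then $\tilde\beta$ is within $2^{-b}$ of the maximizer.*

*Proof.* Use Theorem 3.1 with $b$ replaced by a large multiple. The derivatives of $\mathcal L$ up to order three are bounded by $2^bb^{O(1)}$, so finite differences give (i).

For (ii), apply ternary search to a concave function whose values are known to within $e$. By concavity, each step lowers the maximum over the retained interval by at most $2e$. Partial maxima of a concave function are concave. Hence $p$ nested searches, of $O(b)$ steps each, find a point within $2^{-4b}$ of the maximum value, provided that $e=2^{-Cb}$ with $C$ large. Under the last hypothesis, strong concavity gives $2^{-b-1}|\tilde\beta-\hat\beta|^2\le2^{-4b}$, where $\hat\beta$ is the maximizer. ∎

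**Corollary 4.2.** *Take $n$ records satisfying the conditions of Theorem 3.1 or Corollary 4.1, with $b=O(\log n)$. Each of the following can be computed to within $2^{-b}$ in total time $n(\log n)^{O(1)}$:*

*(i) the whole sequence of Aalen–Johansen estimates over a given interval, or of Cox estimates, as the records accrue;*

*(ii) all the leave-one-subject-out versions of these estimates, and hence their jackknife pseudo-values;*

*(iii) the log-rank score and variance for all splits of the sample along a baseline covariate.*

*For Cox estimates, the information condition is required of each data set at which an estimate is reported.*

*Proof.* Each task takes $O(n)$ insertions, deletions and queries. For pseudo-values, increase the accuracy by a factor $O(n)$. In (iii), the required quantities are the Cox score and information at $\beta=0$ for a binary covariate, and each subject changes side once. ∎

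**Remark 4.3.** To allow ties, split each instant into sub-instants indexed by serial number. For Breslow's partial likelihood, keep each tied subject exposed at every sub-instant except its own.

For the Aalen–Johansen estimator, double the states. Send the tied transitions, one after another, to copies of their target states, with each subject leaving the risk set in turn. By telescoping, each tied transition from a state with $R$ subjects at risk receives probability $1/R$. A final event in a group without exposures has $\pi_t=1$ and is used to return the copies to the original states.

## 5. Proofs of the intermediate results

We use the following theorem. A *read-once branching program of width $q$* starts from a fixed state in $\{1,\dots,q\}$ and reads $x_1,\dots,x_n\in\{-1,1\}$ in order. At step $t$ it applies one of two maps of the state space into itself, according to the value of $x_t$. The maps may depend on $t$. The output $f(x)\in\{0,1\}$ is a function of the final state. Write $f(x)=\sum_S\hat f(S)\prod_{t\in S}x_t$.

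**Theorem** (Chattopadhyay, Hatami, Reingold and Tal [5]). *There is a constant $C_q$ such that, for every such program with $n\ge2$ and every $k\ge1$,*

$$
\sum_{|S|=k}|\hat f(S)|\le(C_q\log n)^{qk}. \tag{5.1}
$$

**Proof of Lemma 3.2.** By A1(ii), on the polydisc each weight and each offset is multiplied by a factor $1+O(b^\kappa\theta)$. These terms are nonnegative at the centre, so the same is true of any sum of them.

Write $\pi_t=\tilde\pi_t(0,0)$. The odds $(1-\pi_t)/\pi_t$ are therefore multiplied by $1+\xi_t$, where $|\xi_t|\le Cb^\kappa\theta\le1/2$ for small $\theta$. If the odds vanish, take $\xi_t=0$. Thus

$$
\tilde\pi_t=\frac{\pi_t}{1+(1-\pi_t)\xi_t}.
$$

This proves the assertions about $\tilde\pi_t$ and its logarithm. With $a_t=\min(\pi_t,1-\pi_t)$, it also shows that

$$
\tilde\pi_t=\pi_t+a_tx_t,\qquad|x_t|\le2|\xi_t|.
$$

Now write

$$
I+\tilde\pi_t(Q_t-I)=(1-\pi_t-a_t)I+(\pi_t-a_t)Q_t+2a_t\Big(\frac{1-x_t}2I+\frac{1+x_t}2Q_t\Big).
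$$

The three outer coefficients are nonnegative and sum to one. Every stochastic matrix is a convex combination of stochastic matrices with entries in $\{0,1\}$. Hence the product over $t$ is a convex combination of products

$$
\prod_t\Big(\frac{1-x_t}2F_t^-+\frac{1+x_t}2F_t^+\Big), \tag{5.2}
$$

where each $F_t^\pm$ is the matrix of a map of $\{1,\dots,q\}$ into itself.

The $(g,g')$ entry of (5.2) is a multilinear polynomial in $x$. On $\{-1,1\}^n$, it indicates whether a branching program of width $q$ started at $g$ ends at $g'$. Its coefficients are therefore the $\hat f(S)$ of that program. We have $n\le2^b$, and may assume $n\ge2$ by adding identity factors. By (5.1), the modulus of the entry at the complex point $x$ is at most

$$
1+\sum_{k\ge1}\Big((C_qb)^q\max_t|x_t|\Big)^k.
$$

This is at most 2 when $\theta$ is a small multiple of $b^{-\kappa-q}$. Convex combinations preserve the bound. ∎

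**Proof of Lemma 3.3.** The Lebesgue constant of $k+1$ Chebyshev nodes is at most $1+(2/\pi)\log(k+1)\le k+1$. This gives the bound on the coefficients.

Every point of a small box is within $\theta/2$ of its centre in the supremum norm. Cauchy's estimate on the complex line through these two points shows that the Taylor polynomial of total degree $k$ has error at most $H\sum_{j>k}2^{-j}=2^{-k}H$. Interpolation reproduces this polynomial, and the result follows from the triangle inequality. ∎

**Proof of Lemma 3.5.** In the first case, cut each period into $\lceil N^\varepsilon\rceil$ pieces and use Chebyshev interpolation of a fixed degree $k>a/\varepsilon$. By Taylor's formula the error is $O(N^{-\varepsilon(k+1)})$. Once $D$ exceeds the radius of the support, the omitted terms vanish.

In the second case, use one piece per period. The Gaussian density is bounded on every strip of fixed width about $\mathbb R^r$. Lemma 3.3 therefore applies with $\theta=\eta$ and $k=O(\log N)$. Take $D=\max\{(k+1)^r,\log N\}$. The omitted terms total $O(D^{r+1}e^{-D^2/2})$, which is smaller than every negative power of $N$. ∎

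**Proof of Lemma 3.8.** Keep the sample sorted by time, in blocks of at most $2\sqrt N$ observations. Halve a block when it becomes too large. There are $O(\sqrt N)$ blocks.

Let $z$ be the number of observations later than a given block. Start the Kaplan–Meier recursion with mass one at the beginning of that block. Let $W_i(z)$ be the mass given to its member $i$, and $S(z)$ the mass remaining at its end. The contribution of the block to $\hat g_n(x,t)$ is

$$
\sum_iW_i(z)\varphi_i(x,t),
$$

multiplied by the factors $S$ of all earlier blocks.

By (2.3), $W_i$ and $S$ are entries of products covered by Lemma 3.2. Lemma 3.3 therefore provides $(\log N)^{O(1)}$ nodes $z_k$, including zero, from which these functions can be interpolated on $\{0\}\cup[1,N]$ to any prescribed polynomial accuracy. The interpolation coefficients are the same for all $i$.

For each block and each $z_k$, store $S(z_k)$ and a static structure that evaluates $\sum_iW_i(z_k)\varphi_i(x,t)$.

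* In case (S), store in a search tree the nonzero sums on the grids of Lemma 3.5, separately for each scale. With a small enough exponent in that lemma, construction costs $O(N^{\varepsilon/2})$ per observation, and evaluation costs the same.
* In case (P), first round the $h_i$, which is harmless because the kernels are Lipschitz. Each $\varphi_i$ is a sum of $O(1)$ polynomials of bounded degree, each multiplied by the indicator of an orthant. A range tree [3] sums the coefficients over the orthants that contain the query point. Construction is polylogarithmic per observation, and so is evaluation.

An insertion rebuilds at most two blocks. A query visits every block, finds its current offset from the block sizes, and interpolates. Both cost $O(N^{1/2+\varepsilon})$. ∎

**Proof of Lemma 3.9.** Let $m=\lfloor\varepsilon_0N^\sigma\rfloor$, with $\varepsilon_0$ a small constant, and put $h=h_{\lfloor N/2\rfloor}$.

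*The times.* The first $\lfloor N/2\rfloor$ observations are censored, at distinct times in $[3/4,1]$. The next $m^2$ are uncensored and are indexed by pairs $(k,j)\in\{1,\dots,m\}^2$. Their bandwidths satisfy $1-\varepsilon_0\le h_i/h\le1$.

Choose $t_0$ with $L(t_0)>0$. Place the uncensored times within $\varepsilon_0h$ of $1/2-t_0h$, in $m$ consecutive blocks indexed by $j$. For small $\varepsilon_0$, all the values $L((1/2-Y_i)/h_i)$ exceed a positive constant. Leave a free time $y_j$ just before block $j$, and a free time $y_{m+1}$ just after the last block.

After the censored observations indexed by $V$ are added, $1/\bar G_n$ has a constant value $\omega_j$ on block $j$. A censored observation with $r$ later observations multiplies $1/\bar G_n$ by $1+1/r$. This gives (3.3).

*The covariates.* Censored observations have covariate $0$. They contribute no term to (2.4). For the others we define positions $0,1,\dots,m$ with the following property. Applied to $\varphi_i$, probe $k$ gives a number in $[N^{-a},N^a]$ if observation $i$ is in position $k$, and zero if it is in any other position. We then put observation $(k,j)$ in position $k$ if $M_{kj}=1$, and in position $0$ otherwise. This yields the matrix $B$.

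For a general kernel, choose $x_*$ with $K(x_*)>0$. Since $m\le C\varepsilon_0h^{-d}$, there are points $x_0,\dots,x_m$ in $[1/4,3/4]^d$ separated by as large a multiple of $h$ as we wish, once $\varepsilon_0$ is small. Position $k$ is $X_i=x_k-hx_*$, suitably rounded, and probe $k$ evaluates at $x_k$. The property follows from the continuity and compact support of $K$.

In case (P), we need $m\asymp\sqrt N$ positions. Let $e$ be the right endpoint of the support of $K_1$, and let $\nu$ be the degree of its last nonzero piece. Put

$$
s=2^{-\lceil3\log_2N\rceil},\qquad\xi_k=\tfrac12+(\nu+2)ks.
$$

Fix the other coordinates of the covariates and the queries so that the other factors of $K$ have constant sign and stay away from zero. In position $k$, choose the first coordinate $X_{i1}$ so that the edge $X_{i1}+eh_i$ is within $s/4$ of $\xi_k$. Probe $k$ is the finite difference of order $\nu+1$, in the first coordinate, at the points

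$$
\xi_k-s/2+ls,\qquad l=0,\dots,\nu+1.
$$

For an observation in a lower position, all these points lie beyond its support, so the probe vanishes. For a higher position they all lie in the last polynomial piece, because $ms=o(h)$, and the probe again vanishes. For position $k$, only $l=0$ contributes. It gives a factor $K_1(e-s'/h_i)$ with $s/4\le s'\le3s/4$. For large $N$, this factor has constant sign and modulus at least a constant multiple of $s^\nu$. Choosing the sign of the probe accordingly gives the required property.

Both constructions use $O(\log N)$ digits, so they satisfy A2 when $c$ is large. ∎

## References

[1] AALEN, O.O., JOHANSEN, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations, *Scand. J. Statist.*, 5, 141–150.

[2] BERAN, R. (1981). Nonparametric regression with randomly censored survival data, Technical report, University of California, Berkeley.

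[3] DE BERG, M., CHEONG, O., VAN KREVELD, M., OVERMARS, M. (2008). *Computational Geometry: Algorithms and Applications*, 3rd ed., Springer.

[4] BRODY, J., LARSEN, K.G. (2015). Adapt or die: polynomial lower bounds for non-adaptive dynamic data structures, *Theory Comput.*, 11, 471–489.

[5] CHATTOPADHYAY, E., HATAMI, P., REINGOLD, O., TAL, A. (2018). Improved pseudorandomness for unordered branching programs through local monotonicity, *Proc. 50th ACM STOC*, 363–375.

[6] COX, D.R. (1972). Regression models and life-tables, *J. Roy. Statist. Soc. Ser. B*, 34, 187–220.

[7] DUTT, A., GU, M., ROKHLIN, V. (1996). Fast algorithms for polynomial interpolation, integration, and differentiation, *SIAM J. Numer. Anal.*, 33, 1689–1711.

[8] FAN, J., MARRON, J.S. (1994). Fast implementations of nonparametric curve estimators, *J. Comput. Graph. Statist.*, 3, 35–56.

[9] GREENGARD, L., ROKHLIN, V. (1987). A fast algorithm for particle simulations, *J. Comput. Phys.*, 73, 325–348.

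[10] HENZINGER, M., KRINNINGER, S., NANONGKAI, D., SARANURAK, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture, *Proc. 47th ACM STOC*, 21–30.

[11] KAPLAN, E.L., MEIER, P. (1958). Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.*, 53, 457–481.

[12] KHARDANI, S., SEMMAR, S. (2014). Nonparametric conditional density estimation for censored data based on a recursive kernel, *Electron. J. Stat.*, 8, 2541–2556.

[13] LAU, J., RITOSSA, A. (2021). Algorithms and hardness for multidimensional range updates and queries, *Proc. 12th ITCS*.

[14] LEBLANC, M., CROWLEY, J. (1993). Survival trees by goodness of split, *J. Amer. Statist. Assoc.*, 88, 457–467.

[15] MUSTA, E., PATILEA, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data, arXiv:2611.22477.

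[16] PARNER, E.T., ANDERSEN, P.K., OVERGAARD, M. (2023). Regression models for censored time-to-event data using infinitesimal jack-knife pseudo-observations, with applications to left-truncation, *Lifetime Data Anal.*, 29, 654–671.

[17] SVERDRUP, E., YANG, J., LEBLANC, M. (2025). Efficient log-rank updates for random survival forests, arXiv preprint.

[18] WOLVERTON, C., WAGNER, T.J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory*, 15, 258–265.

[19] WU, J., CHEN, M.-H., SCHIFANO, E.D., YAN, J. (2021). Online updating of survival analysis, *J. Comput. Graph. Statist.*, 30, 1209–1223.

[20] XU, Y., LU, W., SONG, R. (2026). Online survival analysis: a bandit approach under Cox PH model, arXiv:2604.20296.
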